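\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bW}{{\boldsymbol{W}}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\init}{\mathrm{init}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
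\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Low-rank Zeroth-order Fine-tuning\\ without Smoothness or Optimizer States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank zeroth-order (ZO) methods fine-tune large models in about the memory needed for inference. The convergence theorem for the LOZO algorithm of Chen et al.\ requires every sample loss to have a Lipschitz gradient. This paper removes that requirement while keeping the memory footprint. We first show that LOZO can remain forever at a highly nonstationary point of a Lipschitz loss. We then introduce LOZO-R, which shifts both queries by a common random vector and randomly rounds the scalar finite difference. On nonsmooth nonconvex Lipschitz losses with $d$ parameters, its mean squared $\delta$-Goldstein residual is $\tilde O\big((d/(\delta T))^{2/3}\big)$ after $T$ steps, up to an $\tilde O(1/T)$ term that carries all dependence on the rank and the resampling interval. The resulting complexity is $\tilde O(d\delta^{-1}\varepsilon^{-3})$. To our knowledge, the best previous bound for a method that runs in place was $O(d^{3/2}\delta^{-1}\varepsilon^{-4})$, and the order $d\delta^{-1}\varepsilon^{-3}$ had been reached only with an additional model-sized vector. On smooth losses, LOZO-R also satisfies the original guarantee of LOZO. The main proof compares the trajectory with its time reversal.
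\end{abstract}

\section{Introduction}
Memory is often the resource that limits the fine-tuning of large language models (LLMs). Zeroth-order (ZO) methods need only forward passes, and their random directions can be regenerated from seeds \citep{malladi2023}. They can therefore run \emph{in place}, with the weights as the only model-sized array. \citet{chen2024} proposed LOZO, an in-place method that uses low-rank directions and refreshes one of their two factors every $\nu$ steps. For $L$-smooth sample losses with gradient variance $\sigma^2$, their main theorem states that, after $T=K\nu$ steps,
\begin{equation}\label{eq-source}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bX^{k\nu})\|^2
\le O\Bigg(\sqrt{\frac{\Delta_0L\tilde d\sigma^2}{T}}+\frac{\Delta_0Ld\nu}{T}\Bigg).
\end{equation}
Here $\Delta_0$ is the initial gap, layer $\ell$ has size $m_\ell\times n_\ell$ and perturbation rank $r_\ell$, $d=\sum_\ell m_\ell n_\ell$, and $\tilde d=\sum_\ell m_\ell n_\ell^2/r_\ell$.

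Smoothness is a real restriction. It fails for networks with ReLU activations, including the OPT models on which LOZO was tested. For Lipschitz losses, the standard goal is a $(\delta,\varepsilon)$-Goldstein stationary point \citep{zhang2020}. The existing theory for this goal forces a choice between queries and memory. Plain ZO-SGD runs in place and is known to succeed with $O(d^{3/2}\delta^{-1}\varepsilon^{-4})$ evaluations \citep{lin2022}. The best known bound, $O(d\delta^{-1}\varepsilon^{-3})$, relies on a full-size momentum vector \citep{kornowski2024}, which is the kind of storage LOZO was designed to avoid.

We show that, up to logarithms, one can have both. Our contributions are the following.
\begin{itemize}
\item We construct a Lipschitz loss on which LOZO and its momentum variant never leave a starting point that is far from stationary (Proposition~\ref{prop-stall}). The algorithm must therefore be changed if smoothness is dropped.
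\item We propose \underline{\textbf{LOZO}} with \underline{\textbf{r}}ounding (LOZO-R). It keeps the two evaluations per step, the low-rank updates, the lazy sampling and the in-place implementation.
\item We prove that LOZO-R converges at the rate $\tilde O(T^{-2/3})$ without smoothness (Theorem~\ref{thm-main}). The leading term is independent of the ranks and of $\nu$. The complexity improves the in-place bound above by a factor of $\sqrt d/\varepsilon$ and matches the best bound known with unrestricted memory, both up to logarithms (Table~\ref{tab-compare}).
\item We check that nothing is lost on smooth problems. Under the hypotheses of (\ref{eq-source}), LOZO-R satisfies (\ref{eq-source}) with $d$ in place of $\tilde d$ (Proposition~\ref{prop-smooth}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Method & Evaluations & In place & Low-rank updates\\
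\midrule
LOZO \citep{chen2024} & may stall (Proposition~\ref{prop-stall}) & yes & yes\\
GFM \citep{lin2022} & $O(d^{3/2}\delta^{-1}\varepsilon^{-4})$ & yes & no\\
GFM+ \citep{chen2023} & $O(d^{3/2}\delta^{-1}\varepsilon^{-3})$ & no & no\\
\citet{kornowski2024} & $O(d\delta^{-1}\varepsilon^{-3})$ & no & no\\
\midrule
LOZO-R (Theorem~\ref{thm-main}) & $\tilde O(d\delta^{-1}\varepsilon^{-3})$ & yes & yes\\
\bottomrule
\end{tabular}
\caption{\small Leading-order cost of finding a $(\delta,\varepsilon)$-Goldstein stationary point when the sample losses are $1$-Lipschitz, $\Delta_0=1$ and $\delta\le1$. The three earlier bounds also hold if the Lipschitz constants are bounded only in mean square.}
\label{tab-compare}
\end{table}

\subsection{Related Work}
\textbf{Memory-efficient ZO fine-tuning.} MeZO \citep{malladi2023} is an in-place implementation of ZO-SGD \citep{ghadimi2013}. Besides LOZO, subspace perturbations have been studied by \citet{yu2024}, \citet{park2025} and \citet{lang2026}, whose convergence results assume smoothness. \citet{nozawa2024} analyze a random subspace method for objectives that are nonsmooth but convex.

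\textbf{Nonsmooth nonconvex optimization.} \citet{zhang2020} gave the first finite-time guarantees for the stationarity notion of \citet{goldstein1977}. \citet{cutkosky2023} reached the optimal first-order rate by running an online learner on the update vector. The result closest to ours is that of \citet{kornowski2024}, who carried this approach to the ZO setting; \citet{buzaglo2026} extended it to constraints. All of these online-learning methods store a second vector of length $d$. \citet{zhang2026}, on balls, and \citet{xia2026}, on the whole space, proved $\Omega(d\delta^{-1}\varepsilon^{-3})$ lower bounds in suitable parameter ranges for Lipschitz constants bounded in mean square.

\textbf{Rounding and time reversal.} Our ingredients come from several places. Taking a small finite difference around a randomly shifted point goes back to \citet{duchi2015}. Unbiased random rounding is standard in gradient compression \citep{alistarh2017}, and a symmetric step with a gradient-biased sign appears in the Barker proposal of \citet{livingstone2022}. Lemma~\ref{lem-reversal} is a discrete form of the integral fluctuation theorem \citep{crooks1999,seifert2005}. Our use of it is inspired by the thermodynamic uncertainty relation \citep{barato2015} and by the averaged Fisher information bounds for Langevin sampling of \citet{balasubramanian2022}. The new step is a backward transition rule built from Goldstein subgradients, which turns this inequality into a stationarity guarantee.

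\section{Preliminaries}
This section fixes the problem and the stationarity measure, and recalls LOZO.

\subsection{Nonsmooth Zeroth-Order Optimization}
We study
\begin{equation}\label{prob}
\min_{\bX}f(\bX):=\EE_\xi[F(\bX;\xi)],\qquad \bX=\{X_\ell\}_{\ell=1}^{\cL},\quad X_\ell\in\RR^{m_\ell\times n_\ell},
\end{equation}
where $F$ is jointly measurable, $f$ is finite and $f^*:=\inf f>-\infty$. The parameter space is identified with $\RR^d$ through the Frobenius inner product. The starting point is $\bX^{\init}$, and $\Delta_0:=f(\bX^{\init})-f^*$.

For a Lipschitz function $f$ with Clarke subdifferential $\partial f$, define
\[
\partial_\delta f(\bX):=\operatorname{conv}\bigcup_{\|\bY-\bX\|\le\delta}\partial f(\bY),
\qquad
\|\nabla f(\bX)\|_\delta:=\operatorname{dist}\big(0,\partial_\delta f(\bX)\big).
\]
A point is $(\delta,\varepsilon)$-Goldstein stationary if $\|\nabla f(\bX)\|_\delta\le\varepsilon$. If $f$ is $L$-smooth, then $\|\nabla f(\bX)\|\le\|\nabla f(\bX)\|_\delta+L\delta$, so this notion extends the usual one.

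\subsection{Low-rank ZO-SGD (LOZO)}
Fix ranks $1\le r_\ell\le\min\{m_\ell,n_\ell\}$. LOZO draws random factors $U_\ell\in\RR^{m_\ell\times r_\ell}$ and $V_\ell\in\RR^{n_\ell\times r_\ell}$, and computes the central difference quotient $c$ of $F(\cdot;\xi)$ at $\bX$ along $\{U_\ell V_\ell^T\}_{\ell=1}^\cL$. It then subtracts $\alpha c\,U_\ell V_\ell^T/r_\ell$ from $X_\ell$. The factor $U_\ell$ is new at each step, whereas $V_\ell$ is kept for $\nu$ steps. The variant LOZO-M replaces $cU_\ell$ by a moving average that starts from zero. Throughout the paper we write
\[
p:=\max_\ell\, n_\ell/r_\ell\ \le\ d .
\]

\section{Rounded Low-rank Gradient Estimator}
\textbf{Low-rank differences can miss the slope of a nonsmooth loss.} For a differentiable function, the derivatives along rank-one directions determine the gradient. For a Lipschitz function, low-rank directions may reveal nothing. The following example is proved in Appendix~\ref{app-stall}.

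\begin{proposition}\label{prop-stall}
Let $n\ge4r$ and $G,\Delta_0>0$. There is a $G$-Lipschitz function $f$ on $\RR^{n\times n}$ with $f(0)-f^*=\Delta_0$ such that $\|\nabla f(0)\|_\delta\ge G/\sqrt2$ for all $\delta<\Delta_0/G$, and yet rank-$r$ LOZO and LOZO-M, started at $0$ with exact function values, stay at $0$ forever. This holds for every step size, perturbation scale and interval $\nu$.
\end{proposition}

\textbf{A common shift restores the information.} We center both queries at $\bX+\mu\bZ$, where $\bZ\sim\mathcal N(0,I_d)$. The entries of $U_\ell$ are independent uniform signs. The matrix $V_\ell/\sqrt{n_\ell}$ is Haar distributed with orthonormal columns, which is one of the distributions covered by (\ref{eq-source}). For a perturbation scale $\rho>0$, put
\begin{equation}\label{eq-c}
\bW:=\Big\{\frac{U_\ell V_\ell^T}{\sqrt{r_\ell}}\Big\}_{\ell=1}^\cL,
\qquad
c:=\frac{F(\bX+\mu\bZ+\rho\bW;\xi)-F(\bX+\mu\bZ-\rho\bW;\xi)}{2\rho}.
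\end{equation}
The mean of $c$ over $\bZ$ and $\xi$ is a difference quotient of the smooth function $f_\mu(\bX):=\EE f(\bX+\mu\bZ)$.

\textbf{Rounding fixes the noise level.} The variance of $c$ depends on $\bX$ and on the data in an unknown way. For a threshold $M\ge0$, define
\begin{equation}\label{eq-round}
\cR_M(c):=\begin{cases}
c,&|c|\ge M,\\
\pm M\ \text{ with probability }\frac12(1\pm c/M),&|c|<M.
\end{cases}
\end{equation}
Then $\EE[\cR_M(c)\mid c]=c$ and $\cR_M(c)^2=\max\{c^2,M^2\}$. Our gradient estimator is $\cR_M(c)\bW$. It has rank at most $r_\ell$ in layer $\ell$, and its norm is exactly $M\sqrt d$ whenever $|c|\le M$.

\section{Low-rank Zeroth-order SGD with Rounding}
This section presents LOZO-R, explains why it needs no momentum, and states its convergence guarantees.

\subsection{Algorithm Development}
\textbf{Main recursion.} Let $\bW^t$ be formed from a fresh $\bU^t$ and from $\bV^{(k)}$, where $k=\lfloor t/\nu\rfloor$. Let $c^t$ be the quotient (\ref{eq-c}) at $\bX^t$, with fresh $\bZ^t$ and $\xi^t$. LOZO-R iterates
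\begin{equation}\label{eq-update}
\bX^0\sim\mathcal N(\bX^{\init},\mu^2I_d),\qquad \bX^{t+1}=\bX^t-\alpha\,\cR_M(c^t)\,\bW^t .
\end{equation}
All underlying random draws are independent. Algorithm~\ref{alg} gives the implementation.

\begin{algorithm}[t]
\caption{Low-rank ZO-SGD with rounding (LOZO-R)}\label{alg}
\KwIn{weights $\bX=\bX^{\init}$, budget $T$, step size $\alpha$, shift $\mu$, scale $\rho$, threshold $M$, interval $\nu$, ranks $\{r_\ell\}$.}
Add $\mu$ times a standard Gaussian vector to $\bX$\;
\For{$t=0,\dots,T-1$}{
\lIf{$t\bmod\nu=0$}{draw new factors $\{V_\ell\}$}
Draw sign matrices $\{U_\ell\}$, a sample $\xi$ and a seed for $\bZ$\;
$\bX\gets\bX+\mu\bZ+\rho\bW$;\quad $F_+\gets F(\bX;\xi)$\;
$\bX\gets\bX-2\rho\bW$;\quad $F_-\gets F(\bX;\xi)$\;
$\bX\gets\bX-\mu\bZ+\rho\bW$\tcp*{Undo both perturbations}
$\hat c\gets\cR_M\big((F_+-F_-)/(2\rho)\big)$\tcp*{Round one scalar}
$\bX\gets\bX-\alpha\hat c\,\bW$\tcp*{Low-rank step}
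}
\end{algorithm}

\textbf{Memory.} The shift $\bZ$ is regenerated from its seed, as in MeZO, and $\bW$ is applied through its factors, as in LOZO. Beyond the weights and the forward pass, the method holds $O(\sum_\ell(m_\ell+n_\ell)r_\ell)$ numbers, and the factors can themselves be replaced by seeds. To output $\bX^{k\nu}$ for a uniformly random $k$, one draws $k$ in advance and stops there. No copy or average of iterates is needed.

\subsection{LOZO-R is Nearly a Reversible Random Walk}\label{sec-idea}
This subsection is informal motivation and is not used in the proofs. Suppose that $|c^t|\le M$ throughout. Then every step equals $\pm h\bW^t$ with $h=\alpha M$, and the loss affects only the probability of the sign. Two dimensionless quantities govern the run:
\[
\kappa=\frac{h\sqrt d}{\mu}\quad\text{(step length over shift size)},\qquad
\cE\approx\frac{\Delta_0}{hMT}\quad\text{(available decrease per step)}.
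\]
Note that $\cE$ is proportional to $1/(\kappa T)$.

\textbf{The descent argument.} The usual analysis treats the curvature met in each step as an error. It bounds the squared gradient of $f_\mu$ by about $M^2(\cE+\kappa)$, which gives only $T^{-1/2}$.

\textbf{The time-reversal argument.} Because the second moment of a step does not depend on $\bX$, the walk is nearly reversible for the measure with density $\exp(-2f_\mu/(hM))$. At equilibrium, curvature creates large gradients, but these cancel over a neighborhood and do not contribute to the Goldstein residual. A large residual instead forces a systematic drift, which makes the trajectory distinguishable from its reversal. The total distinguishability is bounded by the decrease of $2f_\mu/(hM)$ plus an entropy term of order $d\log T$. This replaces $\kappa$ by $\kappa^2$ in the bound and gives $T^{-2/3}$.

\subsection{Convergence Analysis}
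We make one assumption on the losses. It does not require differentiability.

\begin{assumption}\label{ass-lip}
For all $\xi$, $\bX$ and $\bY$, we have $|F(\bX;\xi)-F(\bY;\xi)|\le G\|\bX-\bY\|$.
\end{assumption}

\begin{remark}
The proof uses the Lipschitz constants of individual samples only in Lemma~\ref{lem-clip}, through one moment. It therefore also covers sample-dependent constants $G(\xi)$ whose $L^{8\log(eT)}$ norm is at most $G$.
\end{remark}

Our main result follows. Its proof is in Appendix~\ref{app-proof}.

\begin{theorem}\label{thm-main}
There are absolute constants $C_0$ and $C$ with the following property. Let Assumption~\ref{ass-lip} hold, and let $\delta>0$, $\Delta\ge\Delta_0+G\delta$ and $T=K\nu$. Put
\[
\Lambda:=\log(eT),\qquad d_T:=d+\Lambda,\qquad \bar\nu:=\nu\max\{1,\nu p/d\}.
\]
Run LOZO-R with
\begin{equation}\label{eq-params}
M=C_0G\Lambda,\qquad \mu=\frac{\delta}{8\sqrt{d_T}},\qquad \alpha=\frac{\kappa\mu}{M\sqrt d},\qquad 0<\rho\le\alpha M,
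\end{equation}
where $\kappa=\min\{1/\bar\nu,\,(d_T\Delta/(\delta MT))^{1/3}\}$. Then
\begin{equation}\label{eq-main}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bX^{k\nu})\|_\delta^2
\le C\Bigg[\bigg(\frac{d_TG^2\Delta\Lambda^2}{\delta T}\bigg)^{2/3}
+\frac{(\bar\nu\Lambda+\Lambda^3)\,d_TG\Delta}{\delta T}\Bigg].
\end{equation}
\end{theorem}

Consequently, for $\varepsilon\le G$, the left side of (\ref{eq-main}) is at most $\varepsilon^2$ after
\[
\tilde O\bigg(\frac{dG^2\Delta}{\delta\varepsilon^3}+\frac{\bar\nu\,dG\Delta}{\delta\varepsilon^2}\bigg)
\]
evaluations. The first term dominates when $\bar\nu\le G/\varepsilon$, and in particular when $\nu=1$. Moreover, $\bar\nu=\nu$ whenever $\nu\le\min_\ell m_\ell r_\ell$. In that range the ranks do not enter the bound, so rank one suffices.

\textbf{Comparison with full-memory methods.} For $\delta\le\Delta_0/G$ we may take $\Delta=2\Delta_0$. The leading term is then the bound of \citet{kornowski2024}, up to logarithms, in all of $d,G,\Delta_0,\delta$ and $\varepsilon$. Their bound is minimax optimal in the parameter ranges of \citet{xia2026}. That lower bound is stated for the larger mean-square Lipschitz class, so we do not claim it under Assumption~\ref{ass-lip}.

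\textbf{Comparison with LOZO on smooth losses.} A smooth loss need not be Lipschitz, so Theorem~\ref{thm-main} does not by itself cover the setting of (\ref{eq-source}). The next proposition does. Since rounding is unbiased, it follows from a routine descent argument, given in Appendix~\ref{app-smooth}.

\begin{proposition}\label{prop-smooth}
Instead of Assumption~\ref{ass-lip}, suppose that each $F(\cdot;\xi)$ is $L$-smooth and that $\nabla F(\bX;\xi)$ has mean $\nabla f(\bX)$ and variance at most $\sigma^2$. Let $0\le M\le\sigma$ and $\alpha^{-1}=20L(d+\nu p)+\sqrt{LdT\sigma^2/\Delta_0}$. For sufficiently small $\mu$ and $\rho$, LOZO-R satisfies
\[
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bX^{k\nu})\|^2
\le O\Bigg(\sqrt{\frac{\Delta_0Ld\sigma^2}{T}}+\frac{\Delta_0L(d+\nu p)}{T}\Bigg).
\]
\end{proposition}

Because $d\le\tilde d$ and $d+\nu p\le2\nu d$, this implies (\ref{eq-source}) for all ranks and intervals.

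\section{Conclusion and Limitations}
A shared random shift and the rounding of one scalar extend the convergence theory of low-rank ZO fine-tuning to nonsmooth losses. The resulting method matches the best known query complexity up to logarithms and stores no momentum, anchor or averaged iterate.

Compared with \citet{kornowski2024}, we pay logarithmic factors and need more than a second moment of the sample Lipschitz constants. We do not know whether an in-place method can avoid these costs, or whether rounding is necessary for our rate. Global Lipschitz continuity, like global smoothness, idealizes the loss of a neural network. Finally, our results are theoretical, and we have not tested LOZO-R on language models.

\appendix

\section{Supporting Results}
In the appendices we drop the boldface and regard all points as vectors in $\RR^d$. Period $k$ consists of the steps $k\nu\le t<(k+1)\nu$, and for such $t$ we write $\bar X:=X^{k\nu}$. The $\sigma$-field $\cF_t$ is generated by everything drawn before step $t$ together with $V^{(k)}$. We will often use that $U^t$ is independent of $\cF_t$, and that $(V^{(k)},U^t)$ is independent of $\bar X$. In contrast, $X^t$ does depend on $V^{(k)}$ when $t>k\nu$.

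\subsection{Moments of Low-rank Directions}
Given $V$, define the positive semidefinite operator $PA:=\{A_\ell V_\ell V_\ell^T/r_\ell\}_{\ell=1}^\cL$, and let $|A|_P^2:=\ip A{PA}$.

\begin{lemma}\label{lem-dir}
Let $A,B\in\RR^d$ be fixed.
\begin{itemize}
\item[(a)] $\|W\|^2=d$, $\ \EE_U[\ip AW\ip BW]=\ip A{PB}$, $\ \|P\|=p$, and $\EE P=I$.
\item[(b)] $\|\EE_U[\theta W]\|^2\le p\,\EE_U\theta^2$ for every scalar function $\theta$ of $U$.
\item[(c)] $\EE\ip A{PB}^2\le3\|A\|^2\|B\|^2$, and $\EE\ip AW^q\le(q\|A\|)^q$ for every even $q\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $V_\ell^TV_\ell=n_\ell I$, $\EE V_\ell V_\ell^T=r_\ell I$, $\|U_\ell\|_F^2=m_\ell r_\ell$ and $\ip AW=\sum_\ell\ip{A_\ell V_\ell}{U_\ell}/\sqrt{r_\ell}$. For (b), every unit vector $u$ satisfies $(\EE_U[\theta\ip uW])^2\le|u|_P^2\,\EE_U\theta^2\le p\,\EE_U\theta^2$.

For (c), let $\|A\|=1$. Expanding over the rows of $A_\ell$ and the columns of $V_\ell$ writes $|A|_P^2$ as a convex combination of variables $\ip uv^2$. Here $u$ is a fixed unit vector and $v$ is uniform on the sphere of radius $\sqrt{n_\ell}$ in $\RR^{n_\ell}$, so $\EE\ip uv^{2j}\le(2j-1)!!$. Jensen's inequality gives $\EE|A|_P^{2j}\le(2j-1)!!$. The first claim follows from the case $j=2$ and $|\ip A{PB}|\le|A|_P|B|_P$. The even moments of a sum of weighted independent signs are at most the corresponding Gaussian moments. Hence $\EE\ip AW^{2j}\le((2j-1)!!)^2\le(2j)^{2j}$.
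\end{proof}

\subsection{LOZO Can Stall on a Lipschitz Loss}\label{app-stall}
\begin{proof}[Proof of Proposition~\ref{prop-stall}]
Let $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ be the eigenvalues of $(X+X^T)/2$. Define
\[
\tau(X):=\frac1{\sqrt{n-2r}}\sum_{i=r+1}^{n-r}\lambda_i(X),\qquad f(X):=\max\{G\tau(X),-\Delta_0\}.
\]
By the Hoffman--Wielandt and Cauchy--Schwarz inequalities, $\tau$ is $1$-Lipschitz. Moreover,
\[
\tau(X+sI/\sqrt n)=\tau(X)+s\sqrt{1-2r/n}\qquad\text{for all }s\in\RR .
\]
Thus $f(0)-f^*=\Delta_0$. On the open ball of radius $\Delta_0/G$ we have $f=G\tau$, so every gradient of $f$ there has inner product at least $G/\sqrt2$ with the unit vector $I/\sqrt n$. Limits and convex combinations preserve this inequality. Hence $\|\nabla f(0)\|_\delta\ge G/\sqrt2$.

If $X$ has rank at most $r$, the quadratic form $z^TXz$ vanishes on $\ker X$, which has dimension at least $n-r$. At most $r$ of the $\lambda_i(X)$ are therefore positive, and at most $r$ are negative. It follows that $f(X)=0$. Every difference quotient that LOZO or LOZO-M computes at $0$ is thus zero, and neither the iterate nor the momentum ever changes.
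\end{proof}

\subsection{LOZO-R on Smooth Losses}\label{app-smooth}
\begin{proof}[Proof of Proposition~\ref{prop-smooth}]
Put $\chi:=Ld(\mu+\rho)$ and $N:=\alpha Ld(M^2+3\sigma^2)$. By smoothness, $c^t$ differs from $\ip{\nabla F(X^t;\xi^t)}{W^t}$ by at most $L\sqrt d\,(\mu\|Z^t\|+\rho\sqrt d)$. This error has second moment at most $\chi^2$.

Fix a period. Let $u_t:=\EE|\nabla f(X^t)|_P^2$ and $\bar u:=u_{k\nu}=\EE\|\nabla f(\bar X)\|^2$. Let $y$ be the maximum of $pL^2\EE\|X^t-\bar X\|^2$ over the period, which is finite by induction on $t$. Comparing the gradients at $X^t$ and $\bar X$ and using Lemma~\ref{lem-dir}(a), we obtain
\[
\bar u/2-y\le u_t\le2\bar u+2y,\qquad
\EE\cR_M(c^t)^2\le Q:=M^2+3(\bar u+\sigma^2+y+\chi^2).
\]
Since $\alpha Ld\le1/20$, we have $\alpha LdQ\le N+0.15(\bar u+y+\chi^2)$.

Rounding is unbiased, so Lemma~\ref{lem-dir}(b) gives $\EE\|\EE[\cR_M(c^t)W^t\mid\cF_t]\|^2\le2p(u_t+\chi^2)$. Split $X^t-\bar X$ into conditional means and martingale differences. Using $\alpha L\nu p\le1/20$, we get
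\[
y\le2pL^2\alpha^2\big[2\nu^2p(2\bar u+2y+\chi^2)+\nu dQ\big]\le0.035(\bar u+y+\chi^2)+0.1N .
\]
Hence $y\le(\bar u+\chi^2)/25+N/9$. The descent lemma and Young's inequality now give
\[
\frac2\alpha\,\EE[f(X^{t+1})-f(X^t)]\le-u_t+\chi^2+\alpha LdQ\le-0.3\,\bar u+1.2(\chi^2+N).
\]
Summing over all steps and using $\EE f(X^0)\le f(X^{\init})+L\mu^2d/2$ yields
\[
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(X^{k\nu})\|^2\le\frac{7(\Delta_0+L\mu^2d/2)}{\alpha T}+4N+4\chi^2 .
\]
The claim follows by substituting $\alpha$, provided that $L\mu^2d\le\Delta_0$ and $\chi^2\le\Delta_0Ld/T$.
\end{proof}

\section{Convergence Analysis}\label{app-proof}
This section proves Theorem~\ref{thm-main}. Throughout, Assumption~\ref{ass-lip} holds and the parameters are those in (\ref{eq-params}), with an arbitrary $\kappa\in(0,1/\bar\nu]$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. Gradients of Lipschitz functions are set to zero where they do not exist, and $Z,Z'$ are independent standard Gaussian vectors. We write $\varphi_\mu(x):=\EE\varphi(x+\mu Z)$, let $\clip_a$ denote projection onto $[-a,a]$, and put
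\[
h:=\alpha M=\frac{\kappa\mu}{\sqrt d},\qquad \cE:=\frac{\Delta}{hMT}.
\]

The proof has three parts. We first reduce LOZO-R to a walk with steps of fixed length. We then compare this walk with its time reversal. Finally, we bound the effect of keeping $V$ for a whole period.

The following lemma controls a Gaussian convolution near $\bar x$ by a quantity that depends on $\bar x$ alone. We will take $\bar x=\bar X$ in order to recover independence from $V$.

\begin{lemma}\label{lem-gauss}
There is an absolute constant $C_1\ge1$ such that, in any dimension, for every bounded measurable $\varphi$, every $x$ with $\|x-\bar x\|\le2\mu$ and every direction $w$,
\[
|\partial_w^j\varphi_\mu(x)|\le C_1\big(\|w\|/\mu\big)^j\big(\EE\varphi(\bar x+\mu Z)^2\big)^{1/2},\qquad j=0,1,2.
\]
\end{lemma}
\begin{proof}
Let $u=(x-\bar x)/\mu$ and $E_u=\exp(\ip uZ-\|u\|^2/2)$. Then $\varphi_\mu(x)=\EE[\varphi(\bar x+\mu Z)E_u]$. The first two derivatives of $E_u$ in $u$ along a unit vector $\hat w$ are $\ip{\hat w}{Z-u}E_u$ and $(\ip{\hat w}{Z-u}^2-1)E_u$. For $\|u\|\le2$, the polynomial factors have bounded fourth moments, and $\EE E_u^4=e^{6\|u\|^2}$ is bounded as well. Thus $E_u$ and both derivatives are bounded in $L^2$ by an absolute constant. Differentiate under the expectation and apply Cauchy--Schwarz.
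\end{proof}

We fix $C_0:=80eC_1$ and an even integer $q\in[2\Lambda,4\Lambda]$. Then
\begin{equation}\label{eq-q}
20C_1qG/M\le e^{-1},\qquad e^{-q}\le T^{-2}.
\end{equation}

Define the \emph{clipped walk} by replacing $\cR_M(c^t)$ in (\ref{eq-update}) with $\cR_M(\clip_Mc^t)$. Until the final proof, $X^t$ denotes this walk. It has the form
\[
X^{t+1}=X^t+hD^t,\qquad D^t=\zeta_tW^t,\qquad\zeta_t\in\{-1,1\}.
\]
Let $\theta(x,w):=\EE_{Z,\xi}[\clip_Mc]/M$, where $c$ is the quotient (\ref{eq-c}) at the point $x$ in the direction $w$. This function is odd in $w$ and takes values in $[-1,1]$. With $\theta_t:=\theta(X^t,W^t)$, we have $\EE[\zeta_t\mid\cF_t,W^t]=-\theta_t$. Each step has length $\kappa\mu$, and $\nu\kappa\le1$. Therefore
\begin{equation}\label{eq-near}
\|X^t+shW^t-\bar X\|\le\mu\qquad\text{for all }|s|\le1 .
\end{equation}
The next lemma shows that clipping is rarely active.

\begin{lemma}\label{lem-clip}
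For every $t<T$, both $\PP(|c^t|>M)$ and $\EE|c^t-\clip_Mc^t|/M$ are at most $C_1T^{-2}$.
\end{lemma}
\begin{proof}
Condition on $\cF_t$, $W^t$ and $\xi^t$. By the theorems of Rademacher and Fubini, for almost every $Z^t$,
\[
c^t=\frac1{2\rho}\int_{-\rho}^\rho\ip{\nabla F(X^t+sW^t+\mu Z^t;\xi^t)}{W^t}\,ds .
\]
Apply Jensen's inequality, and then Lemma~\ref{lem-gauss} with $j=0$ and $\varphi=\ip{\nabla F(\cdot;\xi^t)}{W^t}^q$. The lemma applies because of (\ref{eq-near}) and $\rho\le h$. It gives
\[
\EE_{Z^t}|c^t|^q\le C_1\big(\EE_Z\ip{\nabla F(\bar X+\mu Z;\xi^t)}{W^t}^{2q}\big)^{1/2}.
\]
Now take the full expectation. Since $W^t$ is independent of $(\bar X,Z,\xi^t)$, Lemma~\ref{lem-dir}(c) yields $\EE|c^t|^q\le C_1(2qG)^q$. By (\ref{eq-q}), $\EE(|c^t|/M)^q\le C_1T^{-2}$. This moment dominates both quantities in the statement.
\end{proof}

We turn to the second part. The following inequality compares the clipped walk with a walk that runs backward in time and whose signs are biased by a function $\phi$ of our choice.

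\begin{lemma}\label{lem-reversal}
Let $\phi(x,w)$ be measurable and odd in $w$, with $|\phi|\le1/2$. Then
\[
\sum_{t=0}^{T-1}\EE\log\frac{1+\phi(X^{t+1},D^t)}{1-\theta(X^t,D^t)}\le d\Lambda .
\]
\end{lemma}
\begin{proof}
Condition on all the $V^{(k)}$. The law $\omega_t$ of $W^t$ is then symmetric and finitely supported. Given $X^0,D^0,\dots,D^{t-1}$, the event $D^t=w$ has probability
\[
\omega_t(w)\frac{1-\theta(X^t,w)}2+\omega_t(-w)\frac{1+\theta(X^t,-w)}2=\omega_t(w)\big(1-\theta(X^t,w)\big).
\]
In particular, the denominators in the statement are almost surely positive. The logarithms are integrable because $z|\log z|$ is bounded on $(0,2]$.

Let $\pi_0$ be the density of $X^0$, and let $\pi_1$ be the density of $\mathcal N(X^{\init},\mu^2(1+T)^2I)$. Define
\[
\Gamma:=\frac{\pi_1(X^T)}{\pi_0(X^0)}\prod_{t=0}^{T-1}\frac{1+\phi(X^{t+1},D^t)}{1-\theta(X^t,D^t)} .
\]
With $x_{t+1}=x_t+hw_t$, we have
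\[
\EE\Gamma\le\sum_{w_0,\dots,w_{T-1}}\int\pi_1(x_T)\prod_{t=0}^{T-1}\omega_t(w_t)\big(1+\phi(x_{t+1},w_t)\big)\,dx_0 .
\]
For fixed directions, change the variable from $x_0$ to $x_T$, which is a translation. Then $x_{t+1}=x_T-h\sum_{s>t}w_s$ does not involve $w_0,\dots,w_t$. Sum over $w_0$, then over $w_1$, and so on. Each sum equals one, since $\omega_t$ is symmetric and $\phi$ is odd. Hence $\EE\Gamma\le1$, and $\EE\log\Gamma\le0$ by Jensen's inequality.

It remains to bound the boundary term. The $L^2$ norm of $\|X^T-X^{\init}\|$ is at most $\mu\sqrt d+T\mu\le\mu\sqrt d\,(1+T)$. Therefore
\[
\EE\log\frac{\pi_0(X^0)}{\pi_1(X^T)}=d\log(1+T)-\frac d2+\frac{\EE\|X^T-X^{\init}\|^2}{2\mu^2(1+T)^2}\le d\Lambda .
\]
Averaging over the $V^{(k)}$ finishes the proof.
\end{proof}

We will build $\phi$ from Goldstein subgradients. Let $g(y)$ be the element of least norm in $\partial_{\delta/2}f(y)$, so that $\|g\|\le G$. The map $y\mapsto\partial_{\delta/2}f(y)$ has a closed graph and nonempty compact convex values, so $g$ is Borel measurable. Define
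\[
v:=g_\mu,\qquad S_k^2:=\EE\|g(X^{k\nu}+\mu Z)\|^2,\qquad S^2:=\frac1K\sum_{k=0}^{K-1}S_k^2 .
\]
With $P$ formed from $V^{(k)}$, also define
\[
\psi_k(x):=2\ip{\nabla f_\mu(x)}{Pv(x)}-\ip{v(x)}{Pv(x)} .
\]
These quantities are related to the stationarity measure as follows.

\begin{lemma}\label{lem-goldstein}
For every $k$, we have $\EE\|\nabla f(X^{k\nu})\|_\delta^2\le S_k^2+G^2T^{-2}$ and $\EE\psi_k(X^{k\nu})\ge S_k^2-4G^2T^{-2}$.
\end{lemma}
\begin{proof}
Gaussian concentration gives $\PP(\|Z\|>\sqrt d+2\sqrt\Lambda)\le e^{-2\Lambda}\le T^{-2}$. Moreover, $\delta/(2\mu)=4\sqrt{d+\Lambda}\ge\sqrt2(\sqrt d+2\sqrt\Lambda)$. Thus each of the events $\mu\|Z\|\le\delta/2$ and $\mu\|Z-Z'\|\le\delta/2$ fails with probability at most $T^{-2}$.

Fix $x$. On the first event, $g(x+\mu Z)\in\partial_\delta f(x)$, so $\|\nabla f(x)\|_\delta\le\|g(x+\mu Z)\|$. Since $\|\nabla f(x)\|_\delta\le G$ always, the first claim follows.

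On the second event, $\nabla f(x+\mu Z)\in\partial_{\delta/2}f(x+\mu Z')$ almost surely. The optimality condition for the least-norm element then gives
\[
\ip{\nabla f(x+\mu Z)}{g(x+\mu Z')}-\|g(x+\mu Z')\|^2\ge0 .
\]
The left side is always at least $-2G^2$. Hence $\ip{\nabla f_\mu(x)}{v(x)}\ge\EE\|g(x+\mu Z)\|^2-2G^2T^{-2}$. By Jensen's inequality, $\|v(x)\|^2\le\EE\|g(x+\mu Z)\|^2$. The second claim follows because $P$ has mean $I$ and is independent of $X^{k\nu}$.
\end{proof}

The next lemma is the one-dimensional calculation behind each step. The cubic term in $\Phi$ produces a surplus $a^4$. This surplus absorbs an error of order $\kappa a^2$ at the cost of only $O(\kappa^2)$.

\begin{lemma}\label{lem-scalar}
Let $0<\kappa\le1$ and $0\le\beta\le1/20$. Let $A,B\in C^2[-1,1]$ satisfy $|A^{(j)}|\le\kappa^j/20$ and $|B^{(j)}|\le\beta\kappa^j$ for $j=0,1,2$. Put $a=A(0)$, $b=B(0)$ and $\Phi=A-A^3-B$. If $\zeta$ is a random sign with mean $-\theta$, then
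\[
J:=\EE\Big[\log\frac{1+\zeta\Phi(\zeta)}{1-\zeta\theta}-2\int_0^\zeta A(s)\,ds\Big]\ge2ab-b^2-C\big(\kappa\beta+\kappa^2+|\theta-a|\big).
\]
\end{lemma}
\begin{proof}
Note that $|\Phi|\le0.11$. As a function of $\theta$, the quantity $J$ is an affine function with bounded coefficients minus
\[
I(\theta):=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta).
\]
The function $I$ is bounded on $[-1,1]$ and Lipschitz on $[-1/2,1/2]$, and $|a|\le1/20$. Replacing $\theta$ by $a$ therefore changes $J$ by $O(|\theta-a|)$. We assume $\theta=a$ from now on.

Let $z_0:=\Phi(0)=a-a^3-b$. Write $J=J_0+J_1$, where $J_0$ is the value of $J$ when $A$ and $B$ are replaced by the constants $a$ and $b$. Then $J_0=H(z_0)-I(a)+2a^2$, where
\[
H(z):=\EE\log(1+\zeta z)=\tfrac12\log(1-z^2)-a\artanh z .
\]
Direct calculation gives
\[
H(a)-I(a)+2a^2=2a^2-2a\artanh a\ge-0.7a^4,\qquad H'(a)=-\frac{2a}{1-a^2},
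\]
and $H''(z)=-(1+z^2+2az)/(1-z^2)^2\ge-1.1$ for $|z|\le0.11$. Expanding $H$ around $a$, we obtain
\begin{align*}
J_0&\ge-0.7a^4+\frac{2a(a^3+b)}{1-a^2}-0.55(a^3+b)^2\\
&\ge1.3a^4+2ab-0.55b^2-4.1|a^3b|-0.55a^6\\
&\ge a^4+2ab-b^2 .
\end{align*}
The last line uses $4.1|a^3b|\le0.45b^2+10a^6$ and $a^2\le1/400$.

For $J_1$, we use $|\Phi'|\le C\kappa$ and $|\Phi''|\le C\kappa^2$. Since $\zeta^2=1$, Taylor's formula gives
\[
\log\frac{1+\zeta\Phi(\zeta)}{1+\zeta z_0}=\frac{\Phi'(0)}{1+\zeta z_0}+O(\kappa^2),\qquad
2\int_0^\zeta(A(s)-a)\,ds=A'(0)+O(\kappa^2).
\]
Furthermore,
\[
\EE\frac1{1+\zeta z_0}=\frac{1+az_0}{1-z_0^2}=1+O(a^2+\beta^2),\qquad
\Phi'(0)=A'(0)+O(\kappa a^2+\kappa\beta).
\]
The two terms $A'(0)$ cancel, so $J_1\ge-C(\kappa a^2+\kappa\beta+\kappa^2)$. Adding this to the bound on $J_0$ and using $C\kappa a^2\le a^4+C^2\kappa^2/4$ proves the lemma.
\end{proof}

We now apply this calculation along the walk. Define the time averages
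\[
\bar\psi:=\frac1T\sum_{t=0}^{T-1}\EE\psi_{\lfloor t/\nu\rfloor}(X^t),\qquad\Theta^2:=\frac1T\sum_{t=0}^{T-1}\EE\theta_t^2 .
\]

\begin{lemma}\label{lem-sum}
The clipped walk satisfies
\[
\frac{\bar\psi}{M^2}\le2\cE+C\Big(\frac{\kappa S}M+\kappa^2+\frac{d\Lambda}T\Big),\qquad
\Theta^2\le\cE+2\kappa+\frac CT .
\]
\end{lemma}
\begin{proof}
Fix a step $t$ in period $k$. For $|s|\le1$, let
\[
A_t(s):=\frac{\ip{\nabla f_\mu(X^t+shW^t)}{W^t}}M,\qquad B_t(s):=\frac{\ip{v(X^t+shW^t)}{W^t}}M,
\]
and put $a_t=A_t(0)$ and $b_t=B_t(0)$. Then
\begin{equation}\label{eq-energy}
f_\mu(X^{t+1})-f_\mu(X^t)=hM\int_0^{\zeta_t}A_t(s)\,ds .
\end{equation}

Since $\|hW^t\|/\mu=\kappa$, Lemma~\ref{lem-gauss} and (\ref{eq-near}) give $|A_t^{(j)}|\le\gamma_t\kappa^j$ and $|B_t^{(j)}|\le\beta_t\kappa^j$ for $j=0,1,2$, where
\[
\gamma_t:=\frac{C_1}M\big(\EE_Z\ip{\nabla f(\bar X+\mu Z)}{W^t}^2\big)^{1/2},\qquad
\beta_t:=\frac{C_1}M\big(\EE_Z\ip{g(\bar X+\mu Z)}{W^t}^2\big)^{1/2}.
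\]
As $W^t$ is independent of $\bar X$, we have $\EE\beta_t^2=C_1^2S_k^2/M^2$. By Jensen's inequality and Lemma~\ref{lem-dir}(c), the $L^j$ norms of $\gamma_t$ and $\beta_t$ are at most $C_1jG/M$ for every even $j$. Taking $j=4$ gives $\EE\gamma_t^4\le1$. Taking $j=q$ and using (\ref{eq-q}) shows that the event $\mathcal B_t:=\{\max(\gamma_t,\beta_t)>1/20\}$ has probability at most $2T^{-2}$.

The mean of $c^t/M$ over $Z^t$ and $\xi^t$ is the average of $A_t$ on $[-\rho/h,\rho/h]$. The interval is symmetric, so this average is within $\gamma_t\kappa^2$ of $a_t$. Together with Lemma~\ref{lem-clip}, this gives
\begin{equation}\label{eq-bias}
\EE|\theta_t-a_t|\le\kappa^2+C_1T^{-2}.
\end{equation}

Choose the backward bias
\[
\phi(x,w):=\clip_{1/2}\bigg(\frac{\ip{\nabla f_\mu(x)}w}M-\frac{\ip{\nabla f_\mu(x)}w^3}{M^3}-\frac{\ip{v(x)}w}M\bigg),
\]
which is odd in $w$. Let
\[
J_t:=\EE\bigg[\log\frac{1+\phi(X^{t+1},D^t)}{1-\theta(X^t,D^t)}-\frac{2\big(f_\mu(X^{t+1})-f_\mu(X^t)\big)}{hM}\ \bigg|\ \cF_t,W^t\bigg].
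\]
The event $\mathcal B_t$ is determined by $\cF_t$ and $W^t$. Outside $\mathcal B_t$, the clipping in $\phi$ is inactive. By oddness and (\ref{eq-energy}), $J_t$ is then exactly the quantity $J$ of Lemma~\ref{lem-scalar} for $A_t$, $B_t$ and $\theta_t$. On $\mathcal B_t$, we have $J_t\ge-2\log2-2\gamma_t$ and $2a_tb_t-b_t^2\le\gamma_t^2$. By Cauchy--Schwarz, $\EE[(1+\gamma_t^2)\mathbf 1_{\mathcal B_t}]\le C/T$.

Averaging over $U^t$ gives $\EE[2a_tb_t-b_t^2]=\EE\psi_k(X^t)/M^2$. Combining the two cases with (\ref{eq-bias}), we arrive at
\begin{equation}\label{eq-step}
\EE J_t\ge\frac{\EE\psi_k(X^t)}{M^2}-C\Big(\frac{\kappa S_k}M+\kappa^2+\frac1T\Big).
\end{equation}
On the other hand, $\EE[f_\mu(X^0)-f_\mu(X^T)]\le\Delta_0+G\mu\sqrt{2d}\le\Delta$. Lemma~\ref{lem-reversal} therefore gives $\sum_t\EE J_t\le d\Lambda+2\Delta/(hM)$. Averaging (\ref{eq-step}) over $t$ and using $\frac1K\sum_kS_k\le S$ proves the first claim.

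For the second claim, (\ref{eq-energy}), (\ref{eq-bias}) and $|\theta_t|\le1$ give
\[
\frac{\EE[f_\mu(X^{t+1})-f_\mu(X^t)]}{hM}\le-\EE[\theta_ta_t]+\kappa\,\EE\gamma_t\le-\EE\theta_t^2+2\kappa+C_1T^{-2}.
\]
Averaging over $t$ completes the proof.
\end{proof}

The third part concerns lazy sampling. Lemma~\ref{lem-goldstein} bounds $\psi_k$ from below only at the start of a period. The next lemma shows that its expectation changes little afterward.

\begin{lemma}\label{lem-lazy}
The clipped walk satisfies $\bar\psi\ge S^2-4G^2T^{-2}-CGS(\sqrt\kappa\,\Theta+\kappa)$.
\end{lemma}
\begin{proof}
Fix a period $k$. On $\RR^{2d}$, define $\Psi(y,y'):=\ip{2\nabla f(y)-g(y)}{Pg(y')}$. Then $\psi_k(x)=\Psi_\mu(x,x)$. Let
\[
R^2:=\EE_{Z,Z'}\Psi(\bar X+\mu Z,\bar X+\mu Z')^2 .
\]
This variable is $\cF_{k\nu}$-measurable. Since $P$ is independent of $\bar X$ and $\|2\nabla f-g\|\le3G$, Lemma~\ref{lem-dir}(c) gives $\EE R^2\le27G^2S_k^2$.

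By Lemma~\ref{lem-gauss} in dimension $2d$, we have $\|\nabla\psi_k(x)\|\le CR/\mu$ and $\|\nabla^2\psi_k(x)\|_{\rm op}\le CR/\mu^2$ whenever $\|x-\bar X\|\le\mu$. By Lemma~\ref{lem-dir}(b), $\|\EE[D^t\mid\cF_t]\|^2\le p\,\EE[\theta_t^2\mid\cF_t]$. Taylor's formula, (\ref{eq-near}) and $h/\mu=\kappa/\sqrt d$ now give, for every $t$ in the period,
\[
\big|\EE[\psi_k(X^{t+1})-\psi_k(X^t)\mid\cF_t]\big|\le CR\Big(\kappa\sqrt{p/d}\ \EE[\theta_t^2\mid\cF_t]^{1/2}+\kappa^2\Big).
\]
Let $\Theta_k^2$ be the average of $\EE\theta_t^2$ over the period. Summing at most $\nu$ increments and applying Cauchy--Schwarz, we get
\[
\EE\psi_k(X^t)\ge\EE\psi_k(\bar X)-CGS_k\big(\nu\kappa\sqrt{p/d}\ \Theta_k+\nu\kappa^2\big).
\]
The condition $\kappa\le1/\bar\nu$ implies $\nu\kappa\sqrt{p/d}\le\sqrt\kappa$ and $\nu\kappa^2\le\kappa$. Insert Lemma~\ref{lem-goldstein}, average over all steps, and use $\frac1K\sum_kS_k\Theta_k\le S\Theta$.
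\end{proof}

The upper and lower bounds on $\bar\psi$ together give the main result.

\begin{theorem}[Theorem~\ref{thm-main}]
Under Assumption~\ref{ass-lip}, with the parameters (\ref{eq-params}) and any $\kappa\in(0,1/\bar\nu]$, the iterates of LOZO-R satisfy
\begin{equation}\label{eq-master}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(X^{k\nu})\|_\delta^2\le CM^2\Big(\frac{d_T\Delta}{\kappa\delta MT}+\kappa^2+\frac{d\Lambda}T\Big).
\end{equation}
The choice of $\kappa$ in Theorem~\ref{thm-main} gives (\ref{eq-main}).
\end{theorem}
\begin{proof}
Consider the clipped walk first. Lemmas~\ref{lem-sum} and~\ref{lem-lazy}, together with $G\le M$, give
\[
\frac{S^2}{M^2}\le C\Big(\cE+\kappa^2+\frac{d\Lambda}T\Big)+C\,\frac SM\big(\kappa+\sqrt\kappa\,\Theta\big).
\]
By the second bound of Lemma~\ref{lem-sum} and $\kappa\le1$, we have $\kappa\Theta^2\le\cE+2\kappa^2+C/T$. Young's inequality therefore yields
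\[
S^2\le CM^2\Big(\cE+\kappa^2+\frac{d\Lambda}T\Big),\qquad\text{where}\quad
\cE=\frac{\Delta\sqrt d}{\kappa\mu MT}\le\frac{8d_T\Delta}{\kappa\delta MT}.
\]
With Lemma~\ref{lem-goldstein}, this proves (\ref{eq-master}) for the clipped walk.

Now run LOZO-R and the clipped walk with the same random draws. They coincide unless $|c^t|>M$ at some step of the clipped walk. By Lemma~\ref{lem-clip}, this has probability at most $C_1/T$. Since $\|\nabla f\|_\delta\le G$ everywhere, passing to LOZO-R changes the left side of (\ref{eq-master}) by at most $C_1G^2/T$. The last term of (\ref{eq-master}) absorbs this amount.

Finally, let $\eta:=d_T\Delta/(\delta MT)$ and $\kappa=\min\{1/\bar\nu,\eta^{1/3}\}$. Then $\eta/\kappa+\kappa^2\le2\eta^{2/3}+\bar\nu\eta$, so the right side of (\ref{eq-master}) is at most
\[
C\Bigg[\Big(\frac{d_TM^2\Delta}{\delta T}\Big)^{2/3}+\frac{\bar\nu\,d_TM\Delta}{\delta T}+\frac{dM^2\Lambda}T\Bigg].
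\]
Substituting $M=C_0G\Lambda$ and using $G\le\Delta/\delta$ in the last term gives (\ref{eq-main}).
\end{proof}

\end{document}
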